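\documentclass[10pt]{amsart}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\numberwithin{equation}{section}
\newcommand{\R}{\mathcal R}
\newcommand{\St}{\mathcal S}
\newcommand{\B}{\mathcal B}
\newcommand{\U}{\mathcal U}
\newcommand{\F}{\mathcal F}
\newcommand{\Pre}{\operatorname{Pre}}
\newcommand{\WR}{W_{\mathrm{Red}}}

\begin{document}

\title[Alternating Traps and Streett Covers]{Alternating Traps and Streett Covers in Muller Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a Muller game two players push a token through a graph forever, and the set of recurring vertices decides who wins. Grinshpun, Phalitnonkiat, Rubin and Tarfulea characterized nonempty winning regions by a finite game of alternating traps. For parity games with $n$ vertices and $m$ edges, they found the largest first move that wins this game within $k$ rounds in time $O(mn^{2k-1})$. We extend their algorithmic theorem to Muller games whose winning condition is supplied as a \emph{$(c,r)$-cover}: a list of $c$ Streett subconditions, with $r$ pairs each, such that every union-closed subcondition lies in one of them. Every condition has a cover, possibly a very large one, and Streett and parity conditions have covers with $c=1$. For fixed $k$ we find all maximal first moves that win within $k$ rounds in time $O(mn(cr)^k\log^{k-1}n)$. Under the Strong Exponential Time Hypothesis, for each $k\geq2$, neither the exponent of $c$ nor that of $r$ can be lowered. We also show that the trap depth of a parity game is NP-hard to compute.
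\end{abstract}

\maketitle

\section{Introduction}

Two players, Red and Blue, share the vertices of a finite directed graph without dead ends. They build an infinite walk, the owner of the current vertex choosing the next one. In a Muller game \cite{M93,Z98} Red wins if the set of vertices visited infinitely often belongs to a prescribed family $\R$. Two kinds of family will be important here. A \emph{Streett} condition is a conjunction of statements of the form ``if $Q$ is visited infinitely often, then so is $P$''. A \emph{parity} condition assigns integer priorities to the vertices and asks that the largest recurring priority be even.

Grinshpun, Phalitnonkiat, Rubin and Tarfulea \cite{GPRT14} attached a finite game to every Muller game. In their \emph{trap-depth game}, Red names a set in $\R$ to which he can confine the token. Blue names a subset outside $\R$ to which she can then confine it, and so on until one of them has no move. They proved that Red wins this game exactly when his winning region in the Muller game is nonempty, and that every winning first move lies in that region. We call a first move that wins within $k$ rounds a \emph{$k$-opening}. For parity games with $n$ vertices and $m$ edges, they computed the largest $k$-opening in time $O(mn^{2k-1})$. They left open whether small trap depth is of algorithmic use in other Muller games.

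\subsubsection*{An algorithm for Muller games}
The answer depends on how $\R$ is presented. A \emph{$(c,r)$-cover} of $\R$ is a list of $c$ Streett conditions contained in $\R$, each with at most $r$ pairs, such that every union-closed subfamily of $\R$ is contained in one of them. Every family has a cover, although $c$ and $r$ may be very large. A Streett condition with $r$ pairs is its own $(1,r)$-cover. Theorem~\ref{main} says:
\begin{quote}
Given a $(c,r)$-cover of $\R$, one can compute at most $c$ $k$-openings, including all the maximal ones, in time $O(mn^2(2cr)^k)$. For fixed $k$ the time is $O(mn(cr)^k\log^{k-1}n)$.
\end{quote}
So the exponent of $n$ no longer grows with $k$. Streett games are coNP-complete \cite{EJ99}, but when the Streett player has bounded trap depth we find winning vertices for him in polynomial time, however many pairs there are. For parity games and fixed $k$, the exponent of $n$ in the bound of \cite{GPRT14} drops from $2k-1$ to at most $k+1+o(1)$. This is an improvement for every $k\geq3$.

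The closest earlier algorithm is that of Hausmann, Jurdzi\'nski and Piterman \cite{HJP26}, which solves arbitrary Streett games at a cost that includes a factor $r!$. As they do, we combine pair-by-pair decompositions of a Streett game \cite{H05,PP06} with the universal trees of \cite{JL17,CDFJLP19}. Universal trees were adapted to a structural parameter of parity games, the Strahler number, in \cite{DJT20}. What we add is the notion of a cover, and a system of monotone constraints, nested only $k$ deep, whose greatest solution describes the $k$-round trap-depth game exactly.

\subsubsection*{Lower bounds}
The second part of the paper shows that the dependence on $k$ is needed. As shown in Theorem~\ref{lower},
\begin{quote}
under the Strong Exponential Time Hypothesis (SETH), for each $k\geq2$, neither $r^k$ nor $c^k$ can be replaced by a smaller power, even at the price of any polynomial in the other parameters.
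\end{quote}
The bound for $r$ holds already for Streett games, and even if we only ask to tell trap depth at most $k$ from an empty winning region.

Parity games can be solved in quasipolynomial time \cite{CJKLS17,JL17}, and a polynomial-time algorithm has recently been announced \cite{O26}; see also \cite{F26}. These algorithms find winning regions, and they do not yield the trap depth. Indeed, we show that the trap depth of a parity game is NP-hard to compute, and that under SETH no algorithm decides in time $O(m^{k-\varepsilon})$ whether it is at most $k$, for any fixed $k\ge2$ and $\varepsilon>0$.

\section{Muller Games and Streett Covers}

A \emph{Muller game} $G=(V,V_{\mathrm{red}},E,\R)$ consists of a directed graph $(V,E)$ in which every vertex has a successor, a set $V_{\mathrm{red}}$ of red vertices, and a family $\R$ of nonempty subsets of $V$. The other vertices are blue. We write $n=|V|$ and $m=|E|$, and assume $n\geq2$. The set of vertices from which Red has a winning strategy is $\WR$. We state everything for Red. To treat Blue, exchange the two players and replace $\R$ by its complement.

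\begin{definition}
A \emph{subarena} is a nonempty set $H\subseteq V$ in which every vertex has a successor in $H$. A nonempty set $Y\subseteq H$ is a \emph{Red-trap in $H$} if no red vertex of $Y$ has a successor in $H\setminus Y$ and every blue vertex of $Y$ has a successor in $Y$. A \emph{Blue-trap in $H$} is defined with the colors exchanged.
\end{definition}

Note that our traps are always nonempty, and that a trap in a subarena is a subarena. The following standard facts are immediate from the definition.

\begin{lemma}[see \cite{Z98}]\label{traps}
Let $H$ be a subarena and $\sigma$ a player.
\begin{enumerate}
\item A $\sigma$-trap in a $\sigma$-trap in $H$ is a $\sigma$-trap in $H$.
\item If $Y$ and $Y'$ are $\sigma$-traps in $H$, then so is $Y\cup Y'$, and $Y$ is a $\sigma$-trap in $Y\cup Y'$.
\item If a Blue-trap $D$ in $H$ meets a Red-trap $Y$ in $H$, then $D\cap Y$ is a Blue-trap in $Y$ and a Red-trap in $D$.
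\end{enumerate}
\end{lemma}

For $A\subseteq V$, let $\Pre(A)$ consist of the red vertices with a successor in $A$ and the blue vertices with all their successors in $A$. It is always computed in the whole graph. Since there are no dead ends, $\Pre(\emptyset)=\emptyset$.

\subsection{Streett covers}

A set $S$ \emph{violates} the pair of sets $(Q,P)$ if it meets $Q$ and misses $P$. The \emph{Streett family} of a list of pairs consists of the nonempty sets that violate none of them. A \emph{Streett game} is a Muller game in which $\R$ is given as a Streett family.

\begin{lemma}[see \cite{Z98}]\label{streett}
Streett families are union-closed. Conversely, a union-closed family $\U$ of nonempty subsets of a finite set $\Gamma$ is a Streett family with fewer than $2^{|\Gamma|}$ pairs.
\end{lemma}
\begin{proof}
If $S\cup S'$ violates a pair, then so does $S$ or $S'$. For the converse, take a nonempty $C\notin\U$ and let $C^\circ$ be the union of the members of $\U$ contained in $C$. Then $C^\circ\neq C$. The pair $(C\setminus C^\circ,\Gamma\setminus C)$ is violated by $C$ and by no member of $\U$. Take all these pairs.
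\end{proof}

\begin{definition}
Let $c,r\geq1$. A \emph{$(c,r)$-cover} of $\R$ is a list of Streett families $\St_1,\dots,\St_c\subseteq\R$, each given by at most $r$ pairs, such that every union-closed subfamily of $\R$ is contained in some $\St_f$.
\end{definition}

A family with one member is union-closed, so $\R=\St_1\cup\dots\cup\St_c$ and the cover determines $\R$. By Lemma~\ref{streett}, the maximal union-closed subfamilies of $\R$ always form a cover. We record three cases.
\begin{itemize}
\item A Streett family with $r$ pairs has a $(1,r)$-cover.
\item In a \emph{parity game}, $\R$ consists of the sets whose largest priority is even. This is the Streett family with one pair for each odd priority $q$ that occurs: $Q$ is the set of vertices of priority $q$, and $P$ is the set of vertices of larger priority. The complementary family is treated in the same way.
\item Suppose that each vertex carries one of $\chi$ labels, and that membership of $S$ in $\R$ depends only on the set of labels in $S$. Covering the family of winning label sets and taking preimages gives a cover with $c\leq2^{2^\chi}$ and $r\leq2^\chi$, whatever the size of the graph.
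\end{itemize}

\section{The Trap-Depth Game}

\subsection{Main Theorem}

The next definition is \cite[Definition 3.1]{GPRT14}, with names for its two parts.

\begin{definition}
For a subarena $H$, the statement $\Delta(H,0)$ is false. Let $k\geq1$. A subarena $X$ is \emph{$k$-secure} if every Red-trap $Y$ in $X$ with $Y\notin\R$ satisfies $\Delta(Y,k-1)$. A \emph{$k$-opening of $H$} is a $k$-secure Blue-trap in $H$ that belongs to $\R$. The statement $\Delta(H,k)$ is true if $H$ has a $k$-opening.
\end{definition}

Thus $\Delta(V,k)$ says that Red, moving first, wins the trap-depth game within $k$ rounds. \emph{Red's trap depth} is the least such $k$, if there is one. The \emph{trap depth} of $G$ is the smaller of the two players' trap depths. We use the following characterization.

\begin{theorem}[{\cite[Theorem 3.4]{GPRT14}}]\label{char}
In every Muller game, $\WR\neq\emptyset$ if and only if $\Delta(V,k)$ holds for some $k$. Every $k$-opening of $V$ is contained in $\WR$.
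\end{theorem}

Our main theorem makes this effective. Running times refer to a random access machine.

\begin{theorem}\label{main}
There is a deterministic algorithm which, given a Muller game with a $(c,r)$-cover of $\R$ and an integer $k\geq1$, returns $c$ sets of vertices such that:
\begin{enumerate}
\item (Completeness) every $k$-opening of $V$ is contained in one of the sets;
\item (Soundness) each of the sets is empty or is a $k$-opening of $V$.
\end{enumerate}
Its running time is
$$O\left(mn\,(cr)^k\binom{\lfloor\log_2n\rfloor+k}{k-1}\right),$$
with an absolute implied constant.
\end{theorem}

In particular, the algorithm decides $\Delta(V,k)$, its output includes every maximal $k$-opening, and there are at most $c$ of these. The binomial coefficient is at most $2^kn$, and for fixed $k$ it is $O(\log^{k-1}n)$. The three covers listed above give the following.

\begin{corollary}\label{cases}
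Fix $k\geq1$.
\begin{enumerate}
\item In a Streett game with $r\ge1$ pairs, if Red has a $k$-opening then he has a largest one. One can find it, or learn that there is none, in time $O(mnr^k\log^{k-1}n)$.
\item The same holds for either player of a parity game with $d$ distinct priorities, in time $O(mnd^k\log^{k-1}n)$.
\item For any fixed Muller condition on a fixed set of labels, all maximal $k$-openings can be found in time $O(mn\log^{k-1}n)$.
\end{enumerate}
\end{corollary}

The next theorem gives the lower bounds.

\begin{theorem}\label{lower}
Assume SETH, and fix an integer $k\geq2$ and reals $\varepsilon,b>0$. There is no algorithm that
\begin{enumerate}
\item in time $O(r^{k-\varepsilon}n^b)$ distinguishes Streett games with $r$ pairs that satisfy $\Delta(V,k)$ from those with $\WR=\emptyset$;
\item in time $O(c^{k-\varepsilon}(nr)^b)$ decides $\Delta(V,k)$ for Muller games given with a $(c,r)$-cover; or
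\item in time $O(m^{k-\varepsilon})$ decides whether a parity game has trap depth at most $k$.
\end{enumerate}
\end{theorem}

We prove Theorem~\ref{main} in Section~\ref{algorithm} and Theorem~\ref{lower} in Section~\ref{bounds}.

\subsection{The Structure of Secure Sets}

Part (3) of the first lemma is a form of \cite[Theorem 3.18]{GPRT14}.

\begin{lemma}\label{basic}
Let $H$ be a subarena.
\begin{enumerate}
\item $\Delta(H,k)$ implies $\Delta(H,k+1)$.
\item If there is a $k$-secure Blue-trap in $H$, then $\Delta(H,k)$ holds.
\item If a Red-trap $Y$ in $H$ meets a $k$-secure Blue-trap $D$ in $H$, then $\Delta(Y,k)$ holds.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) This is vacuous for $k=0$. For $k\geq1$, the statement for $k-1$ shows that a $k$-secure set is $(k+1)$-secure.

(2) Let $D$ be such a trap. If $D\in\R$, it is a $k$-opening. Otherwise $\Delta(D,k-1)$ holds, because $D$ is a Red-trap in itself. A $(k-1)$-opening of $D$ is a $(k-1)$-opening of $H$ by Lemma~\ref{traps}(1), and we apply (1).

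(3) The set $D\cap Y$ is a Red-trap in $D$, so it is $k$-secure by Lemma~\ref{traps}(1). It is also a Blue-trap in $Y$, and we apply (2).
\end{proof}

For a subarena $X$ and $k\geq1$, put
$$\B_k(X)=\{Y: Y\text{ is a Red-trap in }X\text{ and }\Delta(Y,k-1)\text{ is false}\}.$$
Then $X$ is $k$-secure exactly when $\B_k(X)\subseteq\R$. The following observation is the reason for using covers. It holds for every Muller condition.

\begin{lemma}\label{union}
The family $\B_k(X)$ is union-closed. Consequently, given a cover of $\R$, if $X$ is $k$-secure then $\B_k(X)\subseteq\St_f$ for some $f$. If also $X\in\R$, then $f$ can be chosen with $X\in\St_f$.
\end{lemma}
\begin{proof}
Let $Y,Y'\in\B_k(X)$. Their union is a Red-trap in $X$. If it had a $(k-1)$-opening $D$, then $D$ would meet one of the two sets, say $Y$. As $Y$ is a Red-trap in $Y\cup Y'$, Lemma~\ref{basic}(3) would give $\Delta(Y,k-1)$, a contradiction. For the last assertion, note that $\B_k(X)\cup\{X\}$ is union-closed as well.
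\end{proof}

A secure set can now be examined one pair at a time. The decomposition below is a depth-bounded form of the one used for Streett games in \cite{H05,HJP26}.

\begin{lemma}\label{decomp}
Let $X$ be a subarena, and suppose that no member of $\B_k(X)$ violates the pair $(Q,P)$. Then $X\setminus P$ is a disjoint union $B_1\cup\dots\cup B_\ell\cup N$, where $\ell\geq0$ and $N\cap Q=\emptyset$, with the following property. Put $X_j=B_j\cup\dots\cup B_\ell\cup N$. For each $j\leq\ell$, either
\begin{enumerate}
\item[(i)] $B_j=\{v\}$, where $v$ is red and has a successor in $X\setminus X_j$, or $v$ is blue and has no successor in $X_j$; or
\item[(ii)] $k\geq2$, the set $B_j$ is a $(k-1)$-secure subarena, and no blue vertex of $B_j$ has a successor in $X_j\setminus B_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Start with $X_1=X\setminus P$. If $X_j$ contains a vertex $v$ as in (i), put $B_j=\{v\}$. Otherwise $X_j$ is empty or is a Red-trap in $X$. If it is a Red-trap satisfying $\Delta(X_j,k-1)$, let $B_j$ be a $(k-1)$-opening of $X_j$; then (ii) holds. Continue with $X_{j+1}=X_j\setminus B_j$. When neither step applies, the remaining set $N$ is empty or belongs to $\B_k(X)$. Since $N$ misses $P$, it misses $Q$.
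\end{proof}

\section{A Trap-Depth Algorithm for Muller Games}\label{algorithm}

\subsection{The case $k=1$}

We first describe the idea. For $k=1$ only blocks of kind (i) occur in Lemma~\ref{decomp}. The lemma then says that, inside $X$, Red can force the token from any vertex of $Q$ to $P$. The same $X$ must work for every pair of $\St_f$. So we keep one candidate for $X$ and, for each pair, a chain of candidates for the successive layers of the attractor to $P$. All candidates start as $V$, and we delete a vertex from a candidate whenever the other candidates fail to justify its presence.

For larger $k$, a layer may also be a $(k-1)$-secure set, which needs its own member of the cover and its own chains. This gives a tree of candidates of depth $k$. With $n$ layers in every chain the tree would have about $(crn)^k$ nodes. However, the blocks in a chain are disjoint, so few of them are large, and a small block needs only short chains below it.

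\subsection{The General Algorithm}

Define sequences of integers by $\rho_0=(0)$ and $\rho_t=(\rho_{t-1},t,\rho_{t-1})$. For $0\le e\le t$, the entry $e$ occurs $2^{t-e}$ times in $\rho_t$. The following is the halving argument behind universal trees.

\begin{lemma}[see \cite{JL17,CDFJLP19}]\label{ruler}
If $b_1,\dots,b_\ell$ are positive integers with sum less than $2^{t+1}$, then $\rho_t$ has a subsequence $e_1,\dots,e_\ell$ with $b_j<2^{e_j+1}$ for all $j$.
\end{lemma}
\begin{proof}
Use induction on $t$; the case $t=0$ is clear. If the sum is less than $2^t$, use the first copy of $\rho_{t-1}$. Otherwise let $j$ be the first index with $b_1+\dots+b_j\geq2^t$, and match $b_j$ with the middle entry. The terms before $b_j$ sum to less than $2^t$, and so do the terms after it. Match these into the two copies of $\rho_{t-1}$.
\end{proof}

Fix the game, the cover and $k$, and put $\lambda=\lfloor\log_2n\rfloor$. We build a forest. Each node $s$ has a depth $|s|\in\{0,\dots,k\}$ and a \emph{rank} $t(s)$. If $|s|<k$, it also has a \emph{type} $f(s)\in\{1,\dots,c\}$, and the pairs of $\St_{f(s)}$ are called the \emph{pairs of $s$}.

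There are $c$ roots $o_1,\dots,o_c$, where $o_f$ has depth $0$, rank $\lambda$ and type $f$. A node $s$ with $|s|<k$ has one ordered \emph{list} of children for each of its pairs. To form such a list, read $\rho_{t(s)}$ from left to right. For each entry $e$, append $c$ children of rank $e$, one of each type, if $|s|+1<k$. If $|s|+1=k$, append a single child of rank $e$ instead.

An \emph{assignment} gives each node $s$ a set $Z_s\subseteq V$. It determines sets $L_s$ as follows:
$$
L_s=\begin{cases}
\emptyset&\text{if $s$ is a root,}\\
L_p\cup(Z_p\cap P)&\text{if $s$ is first in the list of its parent $p$ for the pair $(Q,P)$,}\\
Z_{s^-}&\text{if $s$ comes immediately after $s^-$ in a list.}
\end{cases}
$$
One should think of $L_s$ as the vertices that have been dealt with before $s$.

\begin{definition}
A vertex $v$ is \emph{supported at $s$} if the following three conditions hold.
\begin{enumerate}
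\item[(A1)] If $s$ has a parent $p$, then $v\in Z_p$.
\item[(A2)] Either $v\in L_s\cup\Pre(L_s)$, or all of the following hold: $|s|<k$; $v\in\Pre(Z_s)$; and for each pair $(Q,P)$ of $s$ with $v\in Q$, we have $v\in Z_{s'}$ for the last child $s'$ in the list for $(Q,P)$.
\item[(A3)] If $s$ is a root, then $Z_s\cap P\neq\emptyset$ for each pair $(Q,P)$ of $s$ with $v\in Q$.
\end{enumerate}
An assignment is \emph{admissible} if, for every $s$, every vertex of $Z_s$ is supported at $s$.
\end{definition}

\begin{algorithm}
\caption{Openings$(G,\St_1,\dots,\St_c,k)$}
\begin{algorithmic}[1]
\STATE build the forest
\STATE $Z_s:=V$ for every node $s$
\WHILE{there are a node $s$ and a vertex $v\in Z_s$ not supported at $s$}
\STATE $Z_s:=Z_s\setminus\{v\}$
\ENDWHILE
\RETURN $Z_{o_1},\dots,Z_{o_c}$
\end{algorithmic}
\label{alg}
\end{algorithm}

\subsection{Correctness}

We show that Algorithm~\ref{alg} has the properties stated in Theorem~\ref{main}.

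\subsubsection{Monotonicity}

\begin{lemma}\label{mono}
The algorithm ends with an admissible assignment that contains every admissible assignment, node by node.
\end{lemma}
\begin{proof}
The final assignment is admissible by the loop condition. Enlarging the sets $Z_s$ can only enlarge the sets $L_s$, so it preserves (A1)--(A3). Hence, as long as the current assignment contains an admissible assignment $Z'$, every $v\in Z'_s$ is supported at $s$ and is not deleted.
\end{proof}

\subsubsection{Completeness}

\begin{proposition}\label{complete}
For every $k$-opening $X$ of $V$ there are an admissible assignment and an index $f$ with $Z_{o_f}=X$.
\end{proposition}
\begin{proof}
We choose a set $B_s$ for each node and put $Z_s=L_s\cup B_s$. We work from the roots downwards, and from left to right in each list, so that $L_s$ is known when $s$ is reached. Every node will satisfy one of two conditions:
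\begin{enumerate}
\item[(a)] $B_s\subseteq\Pre(L_s)$;
\item[(b)] $|s|<k$, the set $B_s$ is a subarena with $|B_s|<2^{t(s)+1}$ and $\B_{k-|s|}(B_s)\subseteq\St_{f(s)}$, and all successors of blue vertices of $B_s$ lie in $Z_s$.
\end{enumerate}
By Lemma~\ref{union}, choose $f$ with $\B_k(X)\cup\{X\}\subseteq\St_f$. Put $B_{o_f}=X$, which satisfies (b), and give the other roots the empty set, which satisfies (a). Then (A3) holds. It remains to treat the children of each node $s$, checking (A2) at $s$ and (A1) at its children.

Suppose that $s$ satisfies (a). Then (A2) holds at $s$ by its first alternative. Give every child $s'$ the set $B_{s'}=\emptyset$. Then $s'$ satisfies (a), and $Z_{s'}=L_s\cup(Z_s\cap P)\subseteq Z_s$, where $(Q,P)$ is the pair of its list.

Otherwise $s$ satisfies (b). Let $(Q,P)$ be a pair of $s$. Apply Lemma~\ref{decomp} to $B_s$, with $k-|s|$ in place of $k$, obtaining sets $B_1,\dots,B_\ell$, $N$ and $X_j$. By Lemma~\ref{ruler} there is a subsequence $e_1,\dots,e_\ell$ of $\rho_{t(s)}$ with $|B_j|<2^{e_j+1}$. Give $B_j$ to one of the children appended for the entry $e_j$; call this child $s_j$. If $B_j$ is of kind (ii), then $|s|+1<k$, so these children come in all types. In that case Lemma~\ref{union} lets us choose $s_j$ with $\B_{k-|s|-1}(B_j)\subseteq\St_{f(s_j)}$. The remaining children in the list receive the empty set.

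Every child $s'$ in the list has $Z_{s'}\subseteq Z_s$, which is (A1). Moreover,
$$L_{s_j}=L_s\cup(Z_s\cap P)\cup B_1\cup\dots\cup B_{j-1}\supseteq Z_s\setminus X_j.$$
Recall that all successors of blue vertices of $B_s$ lie in $Z_s$. If $B_j$ is of kind (i), the inclusion above therefore gives $B_j\subseteq\Pre(L_{s_j})$, so $s_j$ satisfies (a). If $B_j$ is of kind (ii), the successors of its blue vertices lie in $(Z_s\setminus X_j)\cup B_j\subseteq Z_{s_j}$, so $s_j$ satisfies (b).

Finally we check (A2) at $s$. Vertices of $L_s$ satisfy the first alternative. A vertex $v\in B_s$ lies in $\Pre(Z_s)$ by (b). If $v\in Q$, then $v\notin N$, and the set assigned to the last child in the list for $(Q,P)$ contains $B_s\setminus N$. So $v$ satisfies the second alternative.
\end{proof}

\subsubsection{Soundness}

We must show that no round is lost: the output is $k$-secure, and not merely winning.

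\begin{lemma}\label{soundlemma}
Fix an admissible assignment and a node $s$. Let $H$ be a subarena such that
\begin{enumerate}
\item[(S1)] $H\subseteq Z_s\setminus(L_s\cup\Pre(L_s))$, and
\item[(S2)] every edge from a red vertex of $H$ into $Z_s$ ends in $H$.
\end{enumerate}
Then $|s|<k$ and $H$ is $(k-|s|)$-secure.
\end{lemma}
\begin{proof}
By (S1), the vertices of $H$ satisfy the second alternative of (A2). As $H$ is nonempty, $|s|<k$. We prove the remaining claim by downward induction on $|s|$.

Let $Y\notin\R$ be a Red-trap in $H$. Since $\St_{f(s)}\subseteq\R$, the set $Y$ violates some pair $(Q,P)$ of $s$. By (A2), a vertex of $Y\cap Q$ lies in the set assigned to the last child in the list for this pair. Let $s'$ be the first child in that list for which
$$D:=Y\cap Z_{s'}$$
is nonempty. Then $Y$ misses $L_{s'}$. If $s'$ is first in the list, this is because $Y$ misses $L_s$ and $P$; otherwise it follows from the choice of $s'$. By (A1), both $L_{s'}$ and $Z_{s'}$ are contained in $L_s\cup Z_s$. We claim that
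\begin{equation}\label{edges}
\text{every edge from a red vertex of $Y$ into $L_s\cup Z_s$ ends in $Y$.}
\end{equation}
Indeed, such an edge cannot end in $L_s$, by (S1). So it ends in $H$ by (S2), and hence in the Red-trap $Y$.

By \eqref{edges}, no red vertex of $Y$ lies in $\Pre(L_{s'})$. No blue vertex of $Y$ does either, since it has a successor in $Y$. Thus $D$ satisfies (S1) at $s'$, and (A2) gives $D\subseteq\Pre(Z_{s'})$. By \eqref{edges} again, $D$ satisfies (S2) at $s'$.

A blue vertex of $D$ has all its successors in $Z_{s'}$, so it has none in $Y\setminus D$. A red vertex of $D$ has a successor in $Z_{s'}$, which lies in $D$ by (S2). So $D$ is a Blue-trap in $Y$, and in particular a subarena. The lemma for $s'$ now shows that $|s|+1<k$ and that $D$ is $(k-|s|-1)$-secure. Lemma~\ref{basic}(2) gives $\Delta(Y,k-|s|-1)$, as required.
\end{proof}

\begin{proposition}\label{sound}
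In an admissible assignment, each $Z_{o_f}$ is empty or is a $k$-opening of $V$.
\end{proposition}
\begin{proof}
Suppose that $X=Z_{o_f}$ is nonempty. Since $L_{o_f}=\emptyset$, condition (A2) gives $X\subseteq\Pre(X)$, so $X$ is a Blue-trap in $V$. It is $k$-secure by Lemma~\ref{soundlemma} with $H=X$. By (A3), $X\in\St_f\subseteq\R$.
\end{proof}

\subsubsection{Runtime}

\begin{lemma}\label{time}
Algorithm~\ref{alg} can be implemented in time $O\big(mn(cr)^k\binom{\lambda+k}{k-1}\big)$.
\end{lemma}
\begin{proof}
Let $1\leq j\leq k$. A node of depth $j$ is specified by at most $k$ types, by $j$ pairs, and by $j$ positions in the sequences $\rho_t$. For given ranks $\lambda\geq e_1\geq\dots\geq e_j\geq0$, the number of choices of positions is
$$2^{\lambda-e_1}2^{e_1-e_2}\cdots2^{e_{j-1}-e_j}=2^{\lambda-e_j}.$$
There are $\binom{a+j-1}{j-1}$ such sequences of ranks with $e_j=\lambda-a$. So the number of nodes of depth $j$ is at most
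$$(cr)^k\sum_{a=0}^{\lambda}2^a\binom{a+j-1}{j-1}\leq2n(cr)^k\binom{\lambda+j-1}{j-1}.$$
Summing over $j$, the forest has at most $c+2n(cr)^k\binom{\lambda+k}{k-1}$ nodes.

For every $v$ and $s$, introduce Boolean variables for the statements $v\in Z_s$, $v\in L_s$, $v\in\Pre(Z_s)$ and $v\in\Pre(L_s)$. For every root $s$ and each of its pairs, introduce one for $Z_s\cap P\neq\emptyset$. Equate the variable for $v\in Z_s$ with the conjunction of (A1)--(A3), and each other variable with its definition. This gives a system of AND and OR gates with $O(m)$ wires per node and $O(n)$ further wires per list. There are fewer lists than nodes, and $n\leq m$, so the system has size $O(m)$ times the number of nodes.

The algorithm computes the greatest solution of this system. This takes linear time by the usual method \cite{DG84}: start with all gates true, keep at each OR gate a count of its true inputs, and propagate the value false along each wire at most once.
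\end{proof}

Lemma~\ref{mono}, Propositions~\ref{complete} and~\ref{sound}, and Lemma~\ref{time} together prove Theorem~\ref{main}.

\section{Lower Bounds}\label{bounds}

We use SETH \cite{IP01} only through the following consequence: for no $\delta>0$ can the satisfiability of CNF formulas with $\nu$ variables and $\mu$ clauses be decided in time $2^{(1-\delta)\nu}(\nu+\mu)^{O(1)}$.

Fix $k\geq2$ and such a formula $\varphi$, with at least one clause, no empty clause, and $\nu\geq k$. Following \cite{W05,PW10}, split the variables into $k$ nonempty groups of size at most $\lceil\nu/k\rceil$. Let $A_j$ be the set of truth assignments to group $j$, so that $|A_j|\leq M:=2^{\lceil\nu/k\rceil}$. An element of $A_j$ \emph{satisfies} a clause if it makes one of its literals true.

Each of the three reductions below takes time $M(\nu+\mu)^{O(1)}$. We may assume $\varepsilon\leq1$. In each case an algorithm as in Theorem~\ref{lower} would then decide $\varphi$ in time
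$$M^{k-\varepsilon}(\nu+\mu)^{O(1)}=2^{(1-\varepsilon/k)\nu}(\nu+\mu)^{O(1)},$$
contradicting SETH. The owner of a vertex with only one successor does not matter, and we often leave it unspecified.

\subsection{Streett Games}

The game has red vertices $z,z'$, vertices $q_1,\dots,q_k$, a blue vertex for each clause $C$, and vertices $(C,j)$ for $1\leq j\leq k$. For all $j$ and $C$ there are edges
$$z\to q_j\to z'\to C\to(C,j)\to z.$$
For each $j$ and each $a\in A_j$ we take the pair $(\{q_j\},P_a)$, where
$$P_a=\{(C,j): a\text{ does not satisfy }C\}.$$
Thus $n=O(k\mu)$ and $r\leq kM$. The next proposition proves Theorem~\ref{lower}(1).

\begin{proposition}
If $\varphi$ is satisfiable, then $\WR=\emptyset$. Otherwise $\Delta(V,k)$ holds.
\end{proposition}
\begin{proof}
Suppose that $(a_1,\dots,a_k)$ satisfies $\varphi$. From $C$, let Blue move to some $(C,j)$ such that $a_j$ satisfies $C$. Then no $P_{a_j}$ is visited infinitely often, while some $q_j$ is. So Blue wins from every vertex.

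Now let $\varphi$ be unsatisfiable. Every subarena contains $z$ and $z'$. Call an index $j$ \emph{live} in a subarena $H$ if $H$ meets $P_a$ for every $a\in A_j$. Call $H$ \emph{wide} if it contains all clause vertices, and contains $q_j$ for every live $j$. A wide subarena has a live index. Otherwise choose $a_j\in A_j$ with $H\cap P_{a_j}=\emptyset$ for each $j$. Every clause $C$ has a successor $(C,j)$ in $H$, and then $a_j$ satisfies $C$, so $\varphi$ would be satisfiable.

We show by induction on $g$ that a wide subarena $H$ with $g$ live indices satisfies $\Delta(H,g)$. Obtain $X$ from $H$ by deleting the $q_j$ for which $j$ is not live. Then $X$ is a Blue-trap in $H$, and $X\in\R$. Let $Y\notin\R$ be a Red-trap in $X$. Since $z$ and $z'$ are red, $Y$ contains all clause vertices and all $q_j$ in $X$. An index live in $Y$ is live in $H$, so $Y$ is wide. As $Y$ violates a pair, some $j$ with $q_j\in X$ is not live in $Y$. Hence $Y$ has fewer than $g$ live indices, and $\Delta(Y,g-1)$ holds by induction and Lemma~\ref{basic}(1). So $X$ is a $g$-opening of $H$.

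Finally, $V$ is wide and has at most $k$ live indices.
\end{proof}

\subsection{Large Covers}

This game has a vertex for each clause $C$ and each literal $\ell$, four hubs $z,z_x,z_y,z_w$, and the set of \emph{flags} $\Phi=\{x_j,y_j,w_j,e_j:1\leq j\leq k\}$. The edges are $z\to C$ for every clause, $C\to\ell$ for $\ell\in C$, $\ell\to z_x$ for every literal, and, for every $j$,
$$z_x\to x_j\to z_y\to y_j\to z_w\to w_j\to z,\qquad w_j\to e_j\to z.$$
The clauses, $z_x$ and the $w_j$ are red, while $z$, $z_y$ and $z_w$ are blue. Every subarena contains the four hubs, some $x_j$ and some $y_j$.

For a set $S$, let $\alpha(S)$ be the least $j$ with $x_j\in S$ and $\beta(S)$ the least $j$ with $y_j\in S$. Call $S$ \emph{orderly} if, for some $j$,
$$\alpha(S)=\beta(S)=j,\qquad e_j\notin S,\qquad\text{and $e_i\in S$ whenever $i>j$ and $w_i\in S$.}$$
Put $T_j=\{w_j\}\cup\{x_i,y_i:i\geq j\}$. Call $S$ a \emph{$j$-test} if $\{w_j,x_j,y_j\}\subseteq S\cap\Phi\subseteq T_j$; such a set is orderly. The family $\R$ consists of all orderly sets, except that for each $j$ we exclude the $j$-tests containing two complementary literals of group $j$.

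The construction lets Blue inspect group $j$ only in round $j$. This keeps the cover small, since one member of it needs to record the values of only one group.

\begin{lemma}
The family $\R$ has a cover with $c\leq2^{2^{4k}}M$ and $r\leq2^{4k}+1$, which for fixed $k$ can be built in time $M(\nu+\mu)^{O(1)}$.
\end{lemma}
\begin{proof}
Let $\U$ range over the union-closed families of orderly subsets of $\Phi$. For $j<j'$, the union of a $j$-test and a $j'$-test is not orderly, because it contains $w_{j'}$ but not $e_{j'}$. So $\U$ contains $j$-tests for at most one $j$. By Lemma~\ref{streett}, with the additional pair $(V,\Phi)$, the family $\St_\U=\{S:S\cap\Phi\in\U\}$ is a Streett family with at most $2^{4k}$ pairs.

If $\U$ contains no test, put $\St_\U$ in the cover. If it contains a $j$-test, then for each $a\in A_j$ put in the cover the family obtained from $\St_\U$ by adding the pair $(\Lambda_a,\Phi\setminus T_j)$. Here $\Lambda_a$ is the set of literals of group $j$ that $a$ makes false. A $j$-test that does not violate this pair misses $\Lambda_a$. So all these families are contained in $\R$.

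Now let $\B\subseteq\R$ be union-closed, and put $\U=\{S\cap\Phi:S\in\B\}$. Then $\B\subseteq\St_\U$, and we are done unless $\B$ contains a $j$-test. In that case the union $S^*$ of the $j$-tests in $\B$ is a $j$-test in $\R$, so it misses $\Lambda_a$ for some $a\in A_j$. If $S\in\B$ misses $\Phi\setminus T_j$, then $S\cup S^*$ is a $j$-test in $\B$. Hence $S\subseteq S^*$, and $S$ misses $\Lambda_a$. So no member of $\B$ violates the added pair for $a$.
\end{proof}

Since $n=O(\nu+\mu)$, the next proposition proves Theorem~\ref{lower}(2).

\begin{proposition}
In this game, $\Delta(V,k)$ holds if and only if $\varphi$ is satisfiable.
\end{proposition}
\begin{proof}
Given a satisfying assignment, obtain $X_1$ from $V$ by deleting the false literals and $e_1$. This is an orderly Blue-trap in $V$, and a subset of $X_1$ is in $\R$ exactly when it is orderly. We show by downward induction on $j$ that an orderly subarena $X\subseteq X_1$ with $\alpha(X)=j$ and $x_j,\dots,x_k\in X$ is $(k-j+1)$-secure. For $X=X_1$ this gives $\Delta(V,k)$.

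Let $Y\notin\R$ be a Red-trap in $X$. Since $z_x$ and the $w_i$ are red, $Y$ contains $x_j,\dots,x_k$, and it contains $e_i$ whenever $i>j$ and $w_i\in Y$. Also $e_j\notin Y$. As $Y$ is not orderly, $j':=\beta(Y)>j$. Deleting $x_j,\dots,x_{j'-1}$ and $e_{j'}$ from $Y$ leaves an orderly Blue-trap in $Y$, which is $(k-j'+1)$-secure by induction. Lemma~\ref{basic} gives $\Delta(Y,k-j)$, completing the induction.

For the converse, call a subarena $H$ \emph{$j$-full} if $\beta(H)=j$ and $y_j,\dots,y_k\in H$. Since $z_y$ is blue, a Blue-trap in a $j$-full subarena is $j$-full. If $X\in\R$ is $j$-full and $j<k$, then $X\setminus\{y_j\}$ is a $(j+1)$-full Red-trap in $X$ that is not orderly. Downward induction on $j$, starting from the falsity of $\Delta(H,0)$, now shows that
\begin{equation}\label{full}
\Delta(H,k-j)\text{ is false for every $j$-full subarena }H.
\end{equation}

Suppose that $X_1$ is a $k$-opening of $V$. For $j<k$, let $X_{j+1}$ be a $(k-j)$-opening of $X_j\setminus\{y_j\}$. It exists because, inductively, $X_j$ is a $j$-full and $(k-j+1)$-secure member of $\R$. Since $z$ and $z_w$ are blue, every $X_j$ contains all the clauses and all the $w_i$.

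Obtain $Y_j$ from $X_j$ by deleting all $e_i$, and all $w_i$ with $i\neq j$. As $e_j\notin X_j$, this is a Red-trap in $X_j$. It is also a $j$-full $j$-test. By \eqref{full} and the security of $X_j$, we have $Y_j\in\R$. So $X_j$ contains no complementary literals of group $j$. Hence $X_k$, which lies in every $X_j$, contains no complementary literals at all. It contains a literal of every clause, so $\varphi$ is satisfiable.
\end{proof}

\subsection{Parity Games}

Let $\F$ be a nonempty family of nonempty sets of positive integers, with finite union. The parity game $G_\F$ has a vertex $z$ of priority $1$ and a vertex of priority $0$ for each $F\in\F$. For each $i\in\bigcup\F$ it has vertices $g_i$ and $u_i$ of priorities $2i+2$ and $2i+1$. The edges are
$$z\to F,\qquad F\to g_i\ \ (i\in F),\qquad g_i\to u_i\to z.$$
As in \cite{GPRT14}, Red (the even player) owns exactly the vertices of even priority.

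\begin{proposition}\label{hitting}
The trap depth of $G_\F$ is the least size of a set that meets every member of $\F$. In particular, the trap depth of a parity game is NP-hard to compute.
\end{proposition}
\begin{proof}
Red wins every play, since each visit to $u_i$ after the first step is preceded by a visit to $g_i$. By Theorem~\ref{char}, applied to Blue, only Red's trap depth is defined. Every subarena contains $z$ and some $g_i$, and it contains $u_i$ whenever it contains $g_i$.

We first show, by induction on $h$, that a subarena $H$ containing exactly $h$ of the $g_i$ satisfies $\Delta(H,h)$. Obtain $X$ from $H$ by deleting each $u_i$ with $g_i\notin H$. This is a Blue-trap in $H$, and $X\in\R$. In a Red-trap $Y\notin\R$ of $X$ the vertex of largest priority is some $u_i$, and then $g_i\in X\setminus Y$. By induction and Lemma~\ref{basic}(1), $\Delta(Y,h-1)$ holds. So $X$ is an $h$-opening of $H$. If $I\subseteq\bigcup\F$ meets every member of $\F$, then $V\setminus\{g_i:i\notin I\}$ is a Blue-trap in $V$. Therefore $\Delta(V,|I|)$ holds.

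Conversely, we show by induction on $h$ that if $\Delta(H,h)$ holds, then some set of size at most $h$ meets every $F\in\F\cap H$. Let $X$ be an $h$-opening of $H$. It contains $z$, and hence all these $F$. Its vertex of largest priority is some $g_i$. If all these $F$ contain $i$, we are done. Otherwise, delete from $X$ the vertex $g_i$ and all $F$ that contain $i$. What remains is a Red-trap $Y$ in $X$ whose vertex of largest priority is $u_i$. So $\Delta(Y,h-1)$ holds, and we add $i$ to the set provided by induction.

The last assertion follows from the NP-hardness of Hitting Set \cite{K72}.
\end{proof}

To prove Theorem~\ref{lower}(3), take the disjoint union of $A_1,\dots,A_k$ as ground set, as in \cite{PW10}. Let $\F$ consist of $A_1,\dots,A_k$ and, for each clause, the set of elements that satisfy it. Some set of size at most $k$ meets every member of $\F$ exactly when $\varphi$ is satisfiable, and $G_\F$ has $O(kM\mu)$ edges. This completes the proof of Theorem~\ref{lower}.

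\section{Summary and Critical Remarks}

Given a $(c,r)$-cover, the $k$-round trap-depth game of a Muller game can be solved exactly in time $O(mn(cr)^k\log^{k-1}n)$ for fixed $k$. For $k\geq2$, each of the two exponents $k$ is optimal under SETH. The algorithm also finds all of $\WR$ if $\Delta(H,k)$ holds for every subarena $H$ whose induced game Red wins from some vertex. One repeatedly removes the Red-attractor of an opening \cite[Lemma 2.4]{GPRT14} and restricts the pairs to what remains, which takes at most $n$ runs.

The cover cannot be replaced by an arbitrary succinct description of $\R$, even for $k=1$, unless $\mathrm P=\mathrm{NP}$. This follows from a familiar form of the NP-hardness argument for Rabin games \cite{EJ99}. Let Blue choose a clause and Red a literal in it, over and over. Let Red win if some literal recurs and its negation does not. If the formula is satisfiable, deleting the false literals gives a $1$-opening. If not, Blue keeps a truth assignment, always chooses a clause that it falsifies, and flips the variable of Red's answer. Every recurring variable then recurs with both signs, so $\WR=\emptyset$.

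Our results have limits. The algorithm assumes that the list it is given is a cover and does not check this. It may use as much space as time, whereas the algorithm of \cite{GPRT14} uses polynomial space. The lower bounds treat $c$ and $r$ separately. For parity games with many priorities and $k\leq2$, we do not improve on \cite{GPRT14}, and if only the winning regions of a parity game are wanted, there is no need to compute the trap depth at all. Finally, for parity games and fixed $k\geq2$, Corollary~\ref{cases} and Theorem~\ref{lower} place the best exponent of $m$ between $k$ (under SETH) and $k+2$.

\begin{problem}
For fixed $k$, can one decide in time $m^{k+o(1)}$ whether a parity game has trap depth at most $k$?
\end{problem}

\end{document}
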